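# A Majorization Proof of Convergence for Block-Randomized Stochastic Proximal Gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note revisits the convergence theory of BrasCPD, the algorithm of Fu, Ibrahim, Wai, Gao and Huang for regularized low-rank tensor factorization. Their main theorem states that the proximal gradient mapping tends to zero in mean square along a subsequence. The usual proofs either bound a noisy version of this mapping and then transfer the bound, or combine descent estimates at two different points. We observe that the noisy update nearly minimizes the majorizer built from the exact gradient. The theorem then follows from one chain of three inequalities and a summation, under weaker assumptions and without unbiasedness. We also give short proofs of the two companion results, on unconstrained updates and on adaptive stepsizes. The latter needs a restriction on the stepsize exponent, which an example shows to be necessary.

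**Index Terms:** Canonical polyadic decomposition, stochastic proximal gradient, majorization-minimization, Adagrad

## I. Introduction

The *canonical polyadic decomposition* (CPD) expresses a tensor as a sum of rank-one terms [2]. For a large dense tensor, even one exact gradient of the fitting error is expensive, which motivates sampling tensor *fibers* [3]. The BrasCPD algorithm of Fu et al. [1] draws a mode and a few of its fibers, and then takes a proximal gradient step on the corresponding factor. Its main guarantee, [1, Proposition 2], covers arbitrary closed proper convex regularizers. Propositions 1 and 3 of [1] treat the unconstrained problem with prescribed and adaptive stepsizes, respectively.

We know of two short routes to the main guarantee. The first is due to Ghadimi, Lan and Zhang [4] and, for random blocks, to Dang and Lan [5]. It is followed in [1], and a compact recent instance is [6, Appendix H.5]. Smoothness, proximal optimality and a bound on a noise cross term give descent in terms of the *computed* step. A second stage uses nonexpansiveness and a squared triangle inequality to pass to the *exact* gradient mapping.

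The second route, due to Reddi et al. [7] (see also Li and Li [8]), is the closest to ours. It compares the noisy update with the exact update, and the exact update with the current point. Both comparisons are made on the objective. They therefore require a three-point lemma with upper and lower curvature bounds, and they leave curvature terms that must be absorbed by a smaller stepsize.

A further line of work uses Moreau envelopes and allows the variance to stay constant [9]–[11]. It controls a weaker stationarity measure. Indeed, the conclusion of [1, Proposition 2] can fail in that setting (see Example 1).

**Contributions.** The note offers the following.

- **A One-Chain Proof of the Main Theorem.** We make the two comparisons of [7] on a single strongly convex majorizer. Smoothness is used once, and both comparisons are instances of the same elementary inequality. There is no transfer stage, no three-point lemma for the objective, and no remainder term to absorb.

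- **Weaker Assumptions.** The stepsizes and errors need not be square summable, and the main theorem holds for biased gradient estimates.

- **Short Proofs of the Companion Results.** The same final step yields the other two propositions of [1]. For these, the one-step estimates are known ones. We close two gaps in the adaptive analysis and determine the exponents for which its conclusion is valid.

**Notation.** The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are Euclidean (Frobenius for arrays). The symbols $\circ$ and $\circledast$ stand for outer and entrywise products. For $\alpha>0$ and a closed proper convex $h$, we write
$$\mathsf{Prox}_{\alpha h}(Z)=\arg\min_U\ h(U)+\tfrac1{2\alpha}\|U-Z\|^2 .$$

## II. Background

### A. Tensors and CPD

Let $\underline X\in\mathbb R^{I_1\times\cdots\times I_N}$. Collect the factors $A_{(n)}\in\mathbb R^{I_n\times F}$ in a vector $\theta\in\mathbb R^d$. For every mode $n$, the fitting error can be written as
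$$f(\theta)=\Big\|\underline X-\sum_{k=1}^F A_{(1)}(:,k)\circ\cdots\circ A_{(N)}(:,k)\Big\|^2=\big\|X_{(n)}-H_{(n)}A_{(n)}^\top\big\|^2. \tag{1}$$
The rows of $X_{(n)}$ are the $J_n=\prod_{m\ne n}I_m$ mode-$n$ fibers, and $H_{(n)}$ is the Khatri–Rao product of the other factors. We denote the gradient with respect to $A_{(n)}$ by $\nabla_nf$. Each factor carries a closed proper convex regularizer $h_n$, which may be the indicator of a constraint set.

### B. Stochastic Optimization

Iteration $r$ of BrasCPD draws a uniform mode $n=\xi^{(r)}$ and a uniform subset $\mathcal F\subseteq\{1,\dots,J_n\}$ of prescribed size, independently of the past. At the current point $\theta^{(r)}$, it forms
$$G_{(n)}^{(r)}=\frac{2c_nJ_n}{|\mathcal F|}\big(H_{(n)}(\mathcal F,:)A_{(n)}^\top-X_{(n)}(\mathcal F,:)\big)^\top H_{(n)}(\mathcal F,:). \tag{2}$$
The other blocks of $G^{(r)}\in\mathbb R^d$ are zero. With a deterministic stepsize $\alpha^{(r)}>0$, the algorithm sets
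$$A_{(n)}^{(r+1)}=\mathsf{Prox}_{\alpha^{(r)}h_n}\big(A_{(n)}^{(r)}-\alpha^{(r)}G_{(n)}^{(r)}\big) \tag{3}$$
and leaves the other factors unchanged. This is the form of the update analyzed in [1, Appendix C].

The constants $c_n\in(0,1]$ accommodate two normalizations. The estimator printed in [1] has $c_n=1/(2J_n)$, while the analysis there treats it as unbiased, which corresponds to $c_n=1$. We cover both. Put
$$c=\min_nc_n,\qquad D_{(n)}^{(r)}=c_n\nabla_nf(\theta^{(r)}),\qquad \Phi(\theta)=f(\theta)+\sum_{n=1}^N\frac{h_n(A_{(n)})}{c_n}.$$
Thus $\Phi=f+\sum_nh_n$ if all $c_n=1$, or if all $h_n$ are indicators.

As in the proofs of [1], the initial point is fixed and $\Phi(\theta^{(0)})<\infty$. Each iterate then takes finitely many values, all with finite $\Phi$, so integrability is automatic.

## III. Proposed Approach

### A. Basic Idea: Comparing on the Majorizer

An exact proximal gradient step minimizes a strongly convex majorizer $Q$ of the objective. A gradient error only adds a linear term to $Q$. The noisy step is therefore nearly optimal for $Q$, with a gap that is quadratic in the error.

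We use one elementary property. If $U$ minimizes a proper $(1/\alpha)$-strongly convex function $\psi$, then
$$\psi(W)\ge\psi(U)+\tfrac1{2\alpha}\|W-U\|^2\quad\text{for all }W. \tag{4}$$
Indeed, $\psi(U)\le(1-t)\psi(U)+t\psi(W)-\frac{t(1-t)}{2\alpha}\|W-U\|^2$ for $0<t<1$. Rearrange, divide by $t$, and let $t\to0$.

**Lemma 1.** *Let $h$ be closed proper convex, $h(A)<\infty$ and $\alpha>0$. Suppose that a real-valued function $q$ and a matrix $D$ satisfy*
$$q(U)\le q(A)+\langle D,U-A\rangle+\tfrac1{2\alpha}\|U-A\|^2\quad\text{for all }U.$$
*For any error $E$, put $Y_E=\mathsf{Prox}_{\alpha h}(A-\alpha(D+E))$. Then*
$$(q+h)(Y_E)\le(q+h)(A)-\tfrac1{2\alpha}\|A-Y_0\|^2+\tfrac\alpha2\|E\|^2 .$$

*Proof.* Define
$$Q(U)=q(A)+\langle D,U-A\rangle+\tfrac1{2\alpha}\|U-A\|^2+h(U).$$
Then $Q\ge q+h$, with equality at $A$. Since $Y_E$ minimizes $Q+\langle E,\cdot\rangle$, (4) gives
$$Q(W)-Q(Y_E)\ \ge\ \tfrac1{2\alpha}\|W-Y_E\|^2-\langle E,W-Y_E\rangle\ \ge\ -\tfrac\alpha2\|E\|^2 .$$
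Use this with $W=Y_0$, and then use its first inequality with $E=0$ and $W=A$:
$$(q+h)(Y_E)\ \le\ Q(Y_E)\ \le\ Q(Y_0)+\tfrac\alpha2\|E\|^2\ \le\ Q(A)-\tfrac1{2\alpha}\|A-Y_0\|^2+\tfrac\alpha2\|E\|^2. \tag{5}$$
This is the claim. ∎

The ingredients of (5) are classical. The middle step is Polyak's bound on the optimality gap of a strongly convex function [12], in subgradient form. The outer steps are standard in majorization-minimization [13], [14], whose inexact block version is studied in [15]. For $h=0$, the lemma reduces to a familiar estimate; see, e.g., [16, Lemma 2]. The saving over [7] comes from never evaluating the objective at $Y_0$.

### B. From Descent to Convergence

All three proofs end with the following observation.

**Lemma 2.** *Let $Z_r\ge0$ be integrable random variables. Let $a_r>0$ and $e_r$ be numbers with $\sum_ra_r=\infty$ and $e_r\to0$. If the partial sums of $\sum_ra_r(\mathbb E[Z_r]-e_r)$ are bounded above, then $\liminf_r\mathbb E[Z_r]=0$, and $\liminf_rZ_r=0$ almost surely.*

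*Proof.* If the first claim failed, $\mathbb E[Z_r]-e_r$ would eventually exceed a positive constant, and the sums would diverge. The second claim follows from the first by Fatou's lemma. ∎

## IV. Convergence Properties

The assumptions and propositions are numbered as in [1]. Let $\mathcal B^{(r)}$ denote the history before iteration $r$. The first fact is needed only for the two unconstrained results.

**Fact 1.** *If $w\in\mathbb R^d$ is nonnegative and determined by $\mathcal B^{(r)}$, then*
$$\mathbb E\big[\langle\nabla f(\theta^{(r)}),w\circledast G^{(r)}\rangle\,\big|\,\mathcal B^{(r)}\big]\ge\frac cN\Big(\min_jw_j\Big)\|\nabla f(\theta^{(r)})\|^2 .$$

To see this, note that mode $n$ is drawn with probability $1/N$, and each of its fibers is then included with probability $|\mathcal F|/J_n$. Hence $\mathbb E[G_{(n)}^{(r)}\mid\mathcal B^{(r)}]=(c_n/N)\nabla_nf(\theta^{(r)})$.

### A. Unconstrained Case

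**Assumption 1.** *The stepsizes satisfy $\alpha^{(r)}\to0$ and $\sum_r\alpha^{(r)}=\infty$.*

**Assumption 2.** *All iterates lie in a fixed closed ball.*

Assumption 1 is implied by the Robbins–Monro condition of [1], which requires $\sum_r(\alpha^{(r)})^2<\infty$. Assumption 2 is the boundedness hypothesis of [1].

**Fact 2.** *Under Assumption 2, there are constants $L,M>0$ with the following properties. All entries of $G^{(r)}$ and $\nabla f(\theta^{(r)})$ lie in $[-M,M]$. Whenever $\theta$ differs from $\theta^{(r)}$ in only one factor,*
$$f(\theta)\le f(\theta^{(r)})+\langle\nabla f(\theta^{(r)}),\theta-\theta^{(r)}\rangle+\tfrac L2\|\theta-\theta^{(r)}\|^2. \tag{6}$$

The entries in question are values of finitely many polynomials on a ball, which gives $M$. By (1), changing $A_{(n)}$ by $\Delta$ leaves the exact second-order remainder $\|H_{(n)}\Delta^\top\|^2$. Since $H_{(n)}$ is bounded on the ball, this gives $L$.

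**Proposition 1.** *If all $h_n=0$ and Assumptions 1–2 hold, then BrasCPD satisfies*
$$\liminf_{r\to\infty}\mathbb E\|\nabla f(\theta^{(r)})\|^2=0 .$$

Appendix A contains the proof, which is the standard stochastic gradient argument [17].

### B. Constrained/Regularized Case

Stationarity is now measured by the gradient mapping
$$P_{(n)}^{(r)}=\frac1{\alpha^{(r)}}\Big(A_{(n)}^{(r)}-\mathsf{Prox}_{\alpha^{(r)}h_n}\big(A_{(n)}^{(r)}-\alpha^{(r)}D_{(n)}^{(r)}\big)\Big). \tag{7}$$
It vanishes for every $n$ exactly when $\theta^{(r)}$ is stationary for $\Phi$. Write $\delta^{(r)}=G_{(\xi^{(r)})}^{(r)}-D_{(\xi^{(r)})}^{(r)}$ for the gradient error.

**Assumption 3.** *There is a sequence $\sigma^{(r)}\to0$ with $\mathbb E\|\delta^{(r)}\|^2\le(\sigma^{(r)})^2$.*

The assumption in [1] is stronger: it imposes this bound conditionally and requires $\sum_r(\sigma^{(r)})^2<\infty$. The main theorem is as follows.

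**Proposition 2.** *If every $h_n$ is closed proper convex and Assumptions 1–3 hold, then BrasCPD satisfies*
$$\liminf_{r\to\infty}\ \sum_{n=1}^N\mathbb E\big\|P_{(n)}^{(r)}\big\|^2=0 .$$
*Moreover, $\liminf_r\sum_n\|P_{(n)}^{(r)}\|^2=0$ almost surely.*

The proof, in Appendix B, sums Lemma 1 over the iterations. It does not use the form of (2), so any estimator that satisfies Assumption 3 will do, whether biased or not.

**Remark 1.** In [1], the first $A_{(n)}^{(r)}$ in (7) is printed as $A_{(n)}^{(r+1)}$. The proof there treats the mapping as independent of the sampled fibers, so (7) appears to be intended. The printed version also follows from Proposition 2. It agrees with (7) for $n\ne\xi^{(r)}$. For $n=\xi^{(r)}$, its norm is at most $\|\delta^{(r)}\|$, because proximal maps are 1-Lipschitz. The expected sum of squares thus grows by at most $(\sigma^{(r)})^2\to0$.

## V. The Adaptive Stepsize Scheme

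AdaCPD [1] uses entrywise stepsizes in the manner of Adagrad [18]. Fix $\eta,b>0$ and let $\varphi(s)=\eta s^{-1/2-\epsilon}$. When all $h_n=0$, the update is
$$S_j^{(r)}=b+\sum_{t=1}^r\big(G_j^{(t)}\big)^2,\qquad\eta_j^{(r)}=\varphi\big(S_j^{(r)}\big),\qquad\theta^{(r+1)}=\theta^{(r)}-\boldsymbol\eta^{(r)}\circledast G^{(r)},$$
where $j=1,\dots,d$ indexes the entries.

**Proposition 3.** *Suppose that all $h_n=0$, that $0\le\epsilon\le1/2$, and that Assumption 2 holds. Then AdaCPD satisfies*
$$\Pr\Big(\liminf_{r\to\infty}\|\nabla f(\theta^{(r)})\|^2=0\Big)=1\qquad\text{and}\qquad\liminf_{r\to\infty}\mathbb E\|\nabla f(\theta^{(r)})\|^2=0 .$$

This range includes $\epsilon=0$, the value used in the experiments of [1]. The statement in [1] allows every $\epsilon>0$, but Example 2 shows that it fails for each $\epsilon>1/2$.

The proof is in Appendix C. It combines the integral comparison used by Li and Orabona [19] with the known device of substituting the previous stepsize and telescoping the difference; see [20], [21]. It also closes two gaps in [1, Appendix D]. First, $\boldsymbol\eta^{(r)}$ depends on the current sample, so the weighted noise term need not have mean zero. Second, that argument ends with a separate lower limit for each entry, whereas the claim requires a common subsequence.

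## VI. Examples

Both examples have $N=3$ and $F=1$, and use one fiber per iteration.

**Example 1 (Assumption 3 cannot be dropped).** Take the $1\times2\times1$ tensor with entries $1$ and $-3$. Use indicators to impose $A_{(1)}=a\in[0,1]$, $A_{(2)}=(1,1)^\top$ and $A_{(3)}=1$. Let $c_n=1/(2J_n)$ and $\alpha^{(r)}=1/(r+1)$. The iterates and the variance are bounded, and the Robbins–Monro condition holds.

The mode-1 estimator is $a-1$ or $a+3$, with mean $a+1$. Therefore
$$P_{(1)}^{(r)}=\min\{a^{(r)}/\alpha^{(r)},\ a^{(r)}+1\}.$$
With probability $1/6$, iteration $r-1$ draws mode 1 and its first fiber. In that case
$$a^{(r)}=a^{(r-1)}+\alpha^{(r-1)}(1-a^{(r-1)})\ge\alpha^{(r-1)}>\alpha^{(r)}.$$
Hence $\mathbb E|P_{(1)}^{(r)}|^2\ge1/6$ for every $r\ge1$.

**Example 2 (the bound $\epsilon\le1/2$ is necessary).** Take the $1\times1\times1$ zero tensor, so that $f=(a_1a_2a_3)^2$, and start AdaCPD at $(1,1,1)$. On the cube $[1/2,1]^3$, every partial derivative lies in $[1/16,2]$. As long as the iterates stay in the cube, the $k$th update of a coordinate decreases it by at most
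$$2\varphi\big(b+(k-1)(c/16)^2\big).$$
For $\epsilon>1/2$, these numbers are summable, and their sum is at most $1/2$ when $\eta$ is small. By induction, the iterates never leave the cube. Assumption 2 therefore holds, yet $\|\nabla f(\theta^{(r)})\|\ge1/16$ for all $r$.

## VII. Conclusion

A BrasCPD step minimizes the exact-gradient majorizer up to an error of $\frac\alpha2\|\delta\|^2$. This gives descent directly in terms of the exact gradient mapping, on every sample path. Averaging over the mode and summing then prove the main convergence theorem of [1]. The same summation argument gives the unconstrained result, and the adaptive result for every nonnegative $\epsilon$ at which it is true.

## Appendix A: Proof of Proposition 1

Apply (6) at $\theta^{(r+1)}=\theta^{(r)}-\alpha^{(r)}G^{(r)}$. Fact 1 and the bound $\|G^{(r)}\|^2\le dM^2$ give
$$\alpha^{(r)}\Big(\frac cN\,\mathbb E\|\nabla f(\theta^{(r)})\|^2-\frac{dLM^2}2\alpha^{(r)}\Big)\le\mathbb Ef(\theta^{(r)})-\mathbb Ef(\theta^{(r+1)}).$$
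The right side telescopes and $f\ge0$, so Lemma 2 applies. ∎

## Appendix B: Proof of Proposition 2

Choose $r_0$ such that $\alpha^{(r)}\le1/L$ for all $r\ge r_0$. For such an $r$, let $n=\xi^{(r)}$, and let $q$ be $c_nf$ viewed as a function of the $n$th factor. By (6) and $c_n\le1$, Lemma 1 applies with $h=h_n$, $A=A_{(n)}^{(r)}$, $D=D_{(n)}^{(r)}$ and $E=\delta^{(r)}$. Here $Y_E=A_{(n)}^{(r+1)}$ and $A-Y_0=\alpha^{(r)}P_{(n)}^{(r)}$. Dividing by $c_n\in[c,1]$ gives
$$\Phi(\theta^{(r+1)})\le\Phi(\theta^{(r)})-\frac{\alpha^{(r)}}2\big\|P_{(\xi^{(r)})}^{(r)}\big\|^2+\frac{\alpha^{(r)}}{2c}\|\delta^{(r)}\|^2 .$$
The matrices $P_{(1)}^{(r)},\dots,P_{(N)}^{(r)}$ are determined by $\theta^{(r)}$, and $\xi^{(r)}$ is uniform and independent of $\theta^{(r)}$. Taking expectations,
$$\frac{\alpha^{(r)}}{2}\Big(\frac1N\sum_{n=1}^N\mathbb E\big\|P_{(n)}^{(r)}\big\|^2-\frac{(\sigma^{(r)})^2}c\Big)\le\mathbb E\Phi(\theta^{(r)})-\mathbb E\Phi(\theta^{(r+1)}).$$
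The right side telescopes. Being proper and lower semicontinuous, $\Phi$ is bounded below on the ball of Assumption 2. Lemma 2 now gives both claims. ∎

## Appendix C: Proof of Proposition 3

Let $r\ge1$, and let $g_j$ be the $j$th entry of $\nabla f(\theta^{(r)})$. Since $\varphi$ is decreasing and $g_jG_j^{(r)}\le M^2$,
$$-\eta_j^{(r)}g_jG_j^{(r)}\le-\eta_j^{(r-1)}g_jG_j^{(r)}+M^2\big(\eta_j^{(r-1)}-\eta_j^{(r)}\big),\qquad\big(\eta_j^{(r)}G_j^{(r)}\big)^2\le\int_{S_j^{(r-1)}}^{S_j^{(r)}}\varphi(s)^2\,ds .$$
Insert these bounds in (6) at $\theta=\theta^{(r+1)}$, and sum over $r=1,\dots,R$. Use $f\ge0$ and $S_j^{(R)}\le b+RM^2$, and apply Fact 1 with $w=\boldsymbol\eta^{(r-1)}$. This yields
$$\frac cN\sum_{r=1}^R\mathbb E\Big[\min_j\eta_j^{(r-1)}\,\|\nabla f(\theta^{(r)})\|^2\Big]\le\mathbb Ef(\theta^{(1)})+dM^2\varphi(b)+\frac{dL}2\int_b^{b+RM^2}\varphi(s)^2\,ds. \tag{8}$$

Put $a_r=\varphi(b+(r-1)M^2)$. Then $\min_j\eta_j^{(r-1)}\ge a_r$, and the integral in (8) is at most $M^2\sum_{r=1}^Ra_r^2$. For $0\le\epsilon\le1/2$, we have $a_r\to0$ and $\sum_ra_r=\infty$. Lemma 2 applies with $Z_r=(c/N)\|\nabla f(\theta^{(r)})\|^2$ and $e_r=dLM^2a_r/2$. ∎

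**Remark 2.** Inequality (8) also holds for $\epsilon>1/2$, and its right side is then bounded in $R$. Hence $\sum_r\min_j\eta_j^{(r-1)}\|\nabla f(\theta^{(r)})\|^2<\infty$ almost surely. The almost sure conclusion thus survives for these exponents if one additionally assumes $\sum_r\min_j\eta_j^{(r)}=\infty$.
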